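# Beyond 1/(1+ln 2): Incentive Compatible Mechanisms for Influential Agent Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of one agent with large progeny in a directed acyclic graph (DAG) whose agents may hide, but not add, out-edges. The best known incentive compatible (IC) mechanism obtains $1/(1+\ln 2)\approx0.5906$ of the optimal progeny in expectation. This ratio was reported to be optimal among fair mechanisms and conjectured to be optimal among all IC mechanisms. We propose the Shared Level Mechanism, which is IC and obtains $3/5$ on every DAG. It is not fair, but we also construct a fair IC mechanism whose ratio slightly exceeds $1/(1+\ln2)$, so the published upper bound is incorrect. We prove upper bounds of $7/9$ for all IC mechanisms, and of $28/43\approx0.651$ for those that are fair or select only agents who can pretend to be the best. Finally, when the network is restricted to be a forest, we obtain $2/3$. On forests, therefore, each of these two requirements strictly lowers the optimal ratio.

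## 1 Introduction

In a referral or citation network, a natural measure of an agent's influence is her progeny, the number of agents who follow her directly or indirectly. Suppose that we reward the most influential agent and learn the network from the agents' own reports. An agent may then conceal whom she follows, which reduces the progeny of her competitors and leaves her own unchanged. An incentive compatible mechanism must make this unprofitable while still selecting an agent with large progeny.

Zhang, Zhang and Zhao [1] formulated this problem for DAGs and achieved an approximation ratio of $1/2$ with the Geometric Mechanism. They stated an upper bound of $1/(1+\ln2)$ for IC mechanisms with an additional property called fairness, and conjectured that this bound remains true without fairness. Zhao, Zhang and Zhao [2] later attained $1/(1+\ln2)$, which to our knowledge is the best ratio known. Both mechanisms are *root mechanisms*: they select only agents who can become the best by hiding edges.

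In this paper, we show that $1/(1+\ln 2)$ is not the limit, with or without fairness.

### 1.1 Our Contributions

Our main result is an IC mechanism with ratio $3/5$ on all DAGs (Theorems 1 and 2). It disproves the conjecture that no IC mechanism exceeds $1/(1+\ln2)$. The mechanism lets nearly tied agents share probability, even when one of them cannot become the best. An agent who creates a near tie by hiding an edge therefore has less to gain, and less probability is needed to keep her truthful.

We then revisit the upper bounds. No IC mechanism exceeds $7/9$, and no IC mechanism that is fair or a root mechanism exceeds $28/43$ (Theorem 3). The stronger bound stated in [1, Theorem 3] is false, as is the optimality claim in [2, Corollary 1] that rests on it. We give a fair IC root mechanism on all DAGs that exceeds it by a small absolute constant (Theorem 4).

Conjectures 1 and 2 of [1] assert that root mechanisms and fair mechanisms, respectively, are as good as general IC mechanisms. We show that both fail when the problem is restricted to forests, where we achieve $2/3$ (Theorem 5). On general DAGs these two comparisons remain open.

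### 1.2 Other Related Work

**Selection by progeny.** Babichenko, Dean and Tennenholtz [3] studied forests in which agents may also add or redirect edges. They achieved $1/\ln16$ and proved an upper bound of $4/5$, whose proof also applies when edges can only be hidden. We use several of their ideas. Their exact mechanism lets an agent own the interval between her best follower's progeny and her own, and divides overlapping intervals among their owners. Our levels are based on this idea. Our rules for sharing a level and for deducting earlier payments are different, as is the analysis for DAGs. We also use their symmetrization argument and their method of defining a mechanism on forests through its roots. The mechanism of Theorem 4 perturbs a variant of the logarithmic mechanisms of [2, 3].

**Selection by in-degree.** Alon et al. [4] initiated the study of IC selection when influence is measured by in-degree, and Fischer and Klimm [5] attained the optimal ratio for selecting one agent. In that setting, one report changes another agent's score by at most one. In ours, it can remove most of the score.

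## 2 The Model

We use the model of [1]. Let $G=(N,E)$ be a DAG, where $(i,j)\in E$ means that $i$ follows $j$. Let $P_i$ be the set of agents who can reach $i$, including $i$. The *progeny* of $i$ is $p_i=|P_i|$, and $p^*=\max_ip_i$. We rank agents by progeny and break ties by index. Write $G^{-i}$ for $G$ without the out-edges of $i$.

**Definition 1.** A *selection mechanism* assigns to each DAG probabilities $x_i(G)\ge0$ with $\sum_ix_i(G)\le1$. It is *incentive compatible* (IC) if $x_i(G)\ge x_i(G')$ whenever $G'$ is obtained from $G$ by deleting some out-edges of $i$. It has *approximation ratio* $r$ if $\sum_ix_i(G)p_i\ge rp^*$ for every $G$.

**Definition 2.** Agent $i$ is *influential* if she ranks first in $G^{-i}$. A *root mechanism* gives positive probability only to influential agents. A mechanism is *fair* if the first-ranked agent $i$ receives the same probability in any two graphs on $N$ that have the same ordered set of influential agents and the same subgraph on $P_i$.

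We associate three further quantities with each agent:
$$b_i=\max_{j\in P_i\setminus\{i\}}p_j,\qquad w_i=p^*(G^{-i}),\qquad d_i=\max_{k\in N}|P_k\setminus P_i|,$$
where $b_i=0$ if $i$ has no followers. Thus $w_i$ is the maximum progeny after $i$ hides all her edges, and $d_i$ measures her strongest competitor without counting her own followers.

**Observation 1.** *Deleting out-edges of $i$ enlarges no set $P_j$. It leaves the subgraph on $P_j$ unchanged if $j=i$ or $i\notin P_j$, and it leaves $p_i,b_i,w_i,d_i$ unchanged. Moreover, $p_k>w_i$ implies $i\in P_k$, and*
$$p^*\le p_i+d_i,\qquad w_i\ge\max\{p_i,\,p^*-p_i\}\ge p^*/2 .$$

*Proof.* By acyclicity, a path ending at $i$ uses no out-edge of $i$. Neither does a path that ends at an agent whom $i$ cannot reach, or that starts outside $P_i$. This gives the invariance statements, the implication, and $w_i\ge\max\{p_i,d_i\}$. Finally, $p_k\le p_i+|P_k\setminus P_i|$ for every $k$. ∎

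**Observation 2** (see [1]). *The influential agents can be listed as $v_0,\dots,v_m$, with $v_{j-1}\in P_{v_j}$ and progenies $p^*/2\le z_0<\dots<z_m=p^*$. Agent $v_m$ ranks first and has no out-edges. No agent can change whether she is influential, and $v_0,\dots,v_j$ stay influential when $v_j$ hides edges.*

*Proof.* If neither of two influential agents reached the other, each would outrank the other in $G$. The first-ranked agent is influential, and she has no out-edges because progeny strictly increases along edges. An influential agent has $p_i=w_i\ge p^*/2$. The last sentence follows from Observation 1. ∎

The next observation says that if two unrelated agents can each reduce the maximum progeny, then some range of progenies does not occur.

**Observation 3.** *Suppose that $i\notin P_j$, $j\notin P_i$ and $w_i,w_j\le\omega<p^*$. Then every agent $k$ with $p_k>\omega$ has $p_k\ge p_i+p^*-\omega$.*

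*Proof.* By Observation 1, every such $k$ has $i,j\in P_k$. This includes the first-ranked agent $v$. In $G^{-j}$, all of $P_i$ still reaches $v$, because neither a path to $i$ nor a path from $i$ passes through $j$. All of $P_v\setminus P_j$ also still reaches $v$. Hence $\omega\ge p^*-|P_j\setminus P_i|$. Now use $p_k\ge p_i+|P_j\setminus P_i|$. ∎

## 3 Shared Level Mechanism

The mechanism considers every real *level* $t>0$. An agent competes for a level if her progeny reaches it, none of her followers' progenies does, and she can bring the maximum progeny below $4t/3$. The budget of the level is $t$, less the amount already paid at the levels $3t/4,\,9t/16,\dots$

> **Shared Level Mechanism**
>
> 1. For each $t>0$, the set of *candidates* is
> $$C(t)=\{i:\ b_i<t\le p_i\ \text{ and }\ w_i<4t/3\}.$$
> 2. If $|C(t)|\ge2$, each of the two highest-ranked candidates has share $\sigma_i(t)=1/2$. If $C(t)=\{i\}$, then $\sigma_i(t)=1$ when $d_i<t$, and $\sigma_i(t)=1/2$ otherwise. All other shares are zero. Let $\sigma(t)=\sum_i\sigma_i(t)$.
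> 3. Define $L(t)=0$ for $t\le3p^*/8$, where there are no candidates, and otherwise
> $$L(t)=\sigma(t)\,t+(1-\sigma(t))\,L(3t/4).$$
> 4. Select agent $i$ with probability
> $$x_i=\frac{12}{5p_i}\int_0^{p_i}\sigma_i(t)\,\frac{t-L(3t/4)}{t}\,dt .$$

By induction, $0\le L(t)\le t$, so $x_i\geq 0$. For all $t>0$ we have
$$L(t)-L(3t/4)=\sigma(t)\,\bigl(t-L(3t/4)\bigr).\tag{1}$$
Theorem 2 shows that the probabilities sum to at most one.

**Example 1.** With two isolated agents, both are candidates on $(3/4,1]$, and each is selected with probability $3/10$. Now let agent 2 follow agent 1. Agent 2 is the only candidate on $(3/4,1]$, but $d_2=1$, so her share is still $1/2$ and $x_2=3/10$. Agent 1 has share 1 on $(3/2,2]$. Her deduction $L(3t/4)$ is $9t/32$ for $t\le16/9$ and $27t/128$ thereafter, which gives $x_1=9/20$. The expected progeny is $6/5=\frac35p^*$.

**Theorem 1.** *On all DAGs, no agent can increase her probability in the Shared Level Mechanism by hiding out-edges.*

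*Proof.* Let $i$ hide some out-edges, and use primes for the resulting graph. Fix $t\le p_i$. By Observation 1, $i\in C(t)$ if and only if $i\in C'(t)$.

Let $j\in C(t)$ with $j\ne i$. Since $b_j<t\le p_i$, we have $i\notin P_j$. Thus $P_j$ and $b_j$ are unchanged, while $w_j$ and $d_j$ do not increase. Therefore $C(t)\subseteq C'(t)$, and the members of $C(t)$ keep their relative ranks. The share rule now gives two inequalities.

- We have $\sigma_i'(t)\le\sigma_i(t)$. If $i$ is among the best two candidates after hiding, she was so before. If she is the only candidate after hiding, she was so before, with the same $d_i$.
- We have $\sigma'(t)\ge\sigma(t)$. Two candidates remain candidates. A lone candidate is either joined by another, making the total share 1, or stays alone with no larger $d_j$.

The recursion for $L(t)$ is nondecreasing in both $\sigma(t)$ and $L(3t/4)$. By induction, $L'(t)\ge L(t)$ for all $t\le p_i$. Hence the integrand defining $x_i$ does not increase. ∎

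**Theorem 2.** *On every DAG, the Shared Level Mechanism satisfies $\sum_ix_ip_i=\frac35p^*$ and $\sum_ix_i\le1$. It is therefore an IC selection mechanism with approximation ratio $3/5$.*

*Proof.* Divide all set sizes and levels by $p^*$. This does not change the probabilities, so we may assume $p^*=1$.

**Expected progeny.** Let $t\in(3/4,1]$. Every agent with $b_i<t\le p_i$ is then a candidate. Whenever $p_k\ge t$, the set $P_k$ contains such an agent, namely one of least progeny among its members with progeny at least $t$. In particular, $C(t)\neq\emptyset$.

Suppose that $C(t)=\{i\}$ and $|P_k\setminus P_i|\ge t$ for some $k$. Then $P_k$ contains a candidate, so $P_i\subseteq P_k$ and $p_k\ge2t>1$, a contradiction. Thus a lone candidate has $d_i<t$. It follows that $\sigma(t)=1$ and $L(t)=t$ on $(3/4,1]$. By (1),
$$\sum_ix_ip_i=\frac{12}5\int_0^1\frac{L(t)-L(3t/4)}t\,dt=\frac{12}5\int_{3/4}^1\frac{L(t)}t\,dt=\frac35 .$$

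**Total probability.** Let $K=\frac53\sum_ix_i$. We show that $K<5/3$ in three steps.

*Step 1: reduction to the levels below $1/2$.* For $z\le1$, let $g(z)=1/\min\{p_k:p_k\ge z\}$, and let $g(z)=0$ for $z>1$. The function $g$ is nonincreasing, and $g(z)\le1/z$. Define
$$S=\int_{1/2}^1\Bigl(\frac1z-g(z)\Bigr)dz\ \ge0 .$$

For $t\le1/2$ we have $L(3t/4)=0$ and $L(t)=\sigma(t)t$. By (1), the levels above $1/2$ contribute to $K$ at most
$$\begin{aligned}
4\int_{1/2}^1&\frac{L(t)-L(3t/4)}t\,g(t)\,dt\\
&=4\int_{1/2}^1\frac{L(t)}t\bigl(g(t)-g(4t/3)\bigr)dt-4\int_{3/8}^{1/2}\sigma(t)\,g(4t/3)\,dt\\
&\le\int_{1/2}^{2/3}\bigl(4-3\sigma(3z/4)\bigr)g(z)\,dz+\int_{2/3}^1g(z)\,dz\\
&\le4\ln\frac43+\ln\frac32-3\int_{3/8}^{1/2}\frac{\sigma(t)}t\,dt-S .
\end{aligned}$$
The first inequality uses $L(t)\le t$. The second uses $4-3\sigma\ge1$. Adding the levels below $1/2$ gives
$$K\le4\ln\frac43+\ln\frac32+X-S,\qquad X=\int_{3/8}^{1/2}\sum_i\sigma_i(t)\Bigl(\frac4{p_i}-\frac3t\Bigr)dt.\tag{2}$$
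Every candidate has $p_i\le w_i<4t/3$, so all terms of $X$ are nonnegative. Write $X=X_1+X_2$, where $X_1$ collects the terms of the highest-ranked candidate at each level, and $X_2$ those of the second.

Agent $i$ is a candidate precisely on the interval $(\max\{b_i,3w_i/4\},\,p_i]$. Hence candidates and shares are constant immediately to the right of any given level.

*Step 2: $X_1<0.1047$.* Let $t_0$ be the infimum of the levels with a candidate. We may assume $t_0<1/2$. Take an agent who is a candidate immediately above $t_0$, and let $s_0$ be her progeny. Observation 1 gives
$$s_0>t_0\ge\max\{3/8,\ 3(1-s_0)/4\}.$$
Thus $s=\min\{s_0,1/2\}$ satisfies $s\in[3/7,1/2]$ and $t_0\ge3(1-s)/4$. This agent remains a candidate up to level $s_0$. At every level $t>t_0$, the highest-ranked candidate, if there is one, therefore has progeny at least $\max\{t,s\}$.

Let $u$ be the infimum of the levels $t\le1/2$ at which a single agent has share 1, with $u=1/2$ if there are none. If $u<1/2$, the agent with share 1 immediately above $u$ has $d_i\le u$. Hence $p_i\ge1-u>1/2$, and she is a candidate throughout $(u,1/2]$.

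So the integrand of $X_1$ is at most $\frac12\bigl(4/\max\{t,s\}-3/t\bigr)$ on $(t_0,u]$, and at most $4/(1-u)-3/t$ on $(u,1/2]$. The first expression is nonnegative on $[3(1-s)/4,\,1/2]$. Integrating it over this whole interval, and using $\max\{t,s\}\le1/2$ in the correction above $u$, we obtain
$$X_1\le F(s)+\int_u^{1/2}\Bigl(\frac4{1-u}-4-\frac3{2t}\Bigr)dt,\tag{3}$$
where
$$F(s)=\frac12\int_{3(1-s)/4}^{1/2}\Bigl(\frac4{\max\{t,s\}}-\frac3t\Bigr)dt=\frac72-\frac3{2s}-\frac32\ln\frac{4s}{3(1-s)}-\frac12\ln(2s).$$

We have $F'(s)=(s^2-7s+3)/(2s^2(1-s))$. The maximum of $F$ is therefore attained at $s=(7-\sqrt{37})/2$, and it is $0.08983\ldots<0.0899$.

Put $y=1/2-u$. Since $1/t\ge4-4t$, the integral in (3) is at most
$$\frac{y(1-14y)}{1+2y}-3y^2 .$$
This is negative if $y>1/14$. Otherwise it is at most $y-17y^2\le1/68<0.0148$. Hence $X_1<0.1047$.

*Step 3: $X_2-S<0.005$.* Let $\tau$ be the infimum of the levels with at least two candidates. We may assume $\tau\in[3/8,1/2)$, since otherwise $X_2=0$. A candidate at level $t$ has progeny at least $\max\{t,1-4t/3\}$, so
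$$X_2\le\frac12\int_\tau^{1/2}\psi(t)\,dt,\qquad\psi(t)=\frac4{\max\{t,\,1-4t/3\}}-\frac3t\ \ge 0 .$$

Take two agents $i,j$ who are candidates immediately above $\tau$. Neither reaches the other, because $b_i,b_j\le\tau<p_i,p_j$. With $\omega=4\tau/3$, we have $w_i,w_j\le\omega$ and $p_i\ge\max\{\tau,1-\omega\}$. By Observation 3, every progeny larger than $\omega$ is at least
$$H=1-\omega+\max\{\tau,1-\omega\}.$$
Here $1/2\le\omega<H\le1$. Setting $\rho=\omega/H$, we get
$$S\ge\int_\omega^H\Bigl(\frac1z-\frac1H\Bigr)dz=\rho-1-\ln\rho .$$
Consequently,
$$X_2-S\le\Phi(\tau):=\frac12\int_\tau^{1/2}\psi(t)\,dt-(\rho-1-\ln\rho),\qquad \Phi'=-\frac\psi2+\Bigl(\frac1\rho-1\Bigr)\rho' .$$

- For $\tau<3/7$, we have $\rho=2\tau/(3-4\tau)\le2/3$, $\rho'=6/(3-4\tau)^2\ge8/3$ and $\psi\le7/3$. Thus $\Phi'\ge-7/6+4/3>0$.
- For $\tau>3/7$, we have $\rho=4\tau/(3-\tau)\ge2/3$, $\rho'=12/(3-\tau)^2\le48/25$ and $\psi\ge2$. Thus $\Phi'\le-1+24/25<0$.

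The maximum is $\Phi(3/7)=\frac12\ln\frac76+\frac13-\ln\frac32=0.00494\ldots<0.005$.

Finally, $4\ln\frac43+\ln\frac32<1.5562$. By (2),
$$K<1.5562+0.1047+0.005=1.6659<5/3 .$$
∎

## 4 Upper Bounds and Related Discussions

We first prove upper bounds. We then examine the bound stated in [1] and the two conjectures made there. A *forest* is a DAG in which every agent has at most one out-edge, and a *root* is an agent with none. Hiding edges preserves forests, so the problem can be restricted to them.

### 4.1 Upper Bounds

**Theorem 3.** *Let an IC mechanism have approximation ratio $r$ on all forests. Then $r\le7/9$. If the mechanism is fair or a root mechanism, then $r\le28/43$. In particular, both bounds hold for mechanisms on all DAGs.*

*Proof.* **General mechanisms.** Averaging over all relabelings preserves IC and the ratio, so we may assume that the mechanism is symmetric. Consider the path $1\to2\to3\to4$.

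If agent 2 hides her edge, the graph consists of two disjoint edges. Their roots have a common probability $x$, and $2x\cdot2+(1-2x)\ge2r$. By IC, $x_2\ge r-1/2$ on the path.

If agent 3 hides her edge, her probability $x$ satisfies $3x+2(1-x)\ge3r$. Thus $x_3\ge3r-2$ on the path.

The guarantee on the path gives $4r\le4-2x_2-x_3\le7-5r$, so $r\le7/9$.

**Fair or root mechanisms.** Take three disjoint stars with $4k+1$, $3k$ and $k$ agents, in which the leaves follow the centers $a$, $b$ and $c$, respectively. Add the edges $a\to b\to c$ to obtain $G$.

In $G^{-a}$, agent $a$ is the only influential agent. A root mechanism must therefore give her at least $r$. A fair mechanism must give her the same probability as when all edges outside her star are deleted. There, every other agent has progeny 1, so this probability is at least $r-1/(4k+1)$.

In $G^{-b}$, agent $b$ has progeny $7k+1$ and all others have at most $4k+1$. Her probability is thus at least $(r(7k+1)-4k-1)/(3k)$.

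By IC, both lower bounds hold in $G$, where
$$r\le1-\frac{4k\,x_a+k\,x_b}{8k+1}.$$
Letting $k\to\infty$ gives $r\le1-r/2-(7r-4)/24$, that is, $r\le28/43$. ∎

### 4.2 Fairness

Theorem 3 of [1] states that every fair IC mechanism has ratio at most $1/(1+\ln2)$. Its proof correctly requires an agent's probability with her edge present to be at least her probability with it hidden. It then takes these inequalities to be equalities at the optimum. However, a mechanism can give an agent an additional probability while she is slightly behind the best agent, and withdraw it when she falls further behind. The following construction does so.

**Theorem 4.** *There is a fair IC root mechanism on all DAGs with approximation ratio $1/\Lambda$, where $\Lambda=1+\ln2-4\cdot10^{-5}$.*

*Proof.* Use the notation of Observation 2. For $j\ge1$, let $\delta_j=1-z_{j-1}/z_j\le1/2$. Call $v_j$ the *pivot* if $j\ge1$ and $z_{j-1}<0.9p^*\le z_j$. Call an agent *marked* if she is the pivot of some graph obtained by deleting a possibly empty set of her out-edges. With $\varepsilon=1/2000$, set
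$$y_{v_0}=1+\frac\varepsilon9,\qquad y_{v_j}=(1-\varepsilon)\delta_j+\frac\varepsilon2\,\mathbf 1[v_j\text{ is marked}]\quad(j\ge1).$$
All other weights are zero. Select $i$ with probability $y_i/\Lambda$.

**Incentive compatibility.** An agent who is not influential always receives zero, and $v_0$ already has the largest possible weight. If $v_j$ with $j\ge1$ hides edges, then $v_{j-1}$ stays influential. The progeny of her predecessor in the list therefore cannot decrease, so her $\delta$ cannot increase. If she is marked after hiding, she was marked before.

**Fairness.** Agent $v_m$ has no out-edges, so she is marked exactly when she is the pivot. Her weight depends only on $z_0,\dots,z_m$. These are determined by the influential agents and the subgraph on $P_{v_m}$.

**Expected progeny.** If $z_0<0.9p^*$, there is a pivot. Hence
$$\sum_iy_ip_i\ge p^*+\varepsilon\Bigl(\frac{10}9z_0-p^*+\frac9{20}p^*\,\mathbf 1[z_0<0.9p^*]\Bigr)\ge p^*,$$
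where we used $z_0\ge p^*/2$.

**Total probability.** Suppose that $v_j$, with $j\ge1$, is marked but is not the pivot of $G$. Let $G'$ witness the mark, and let $q$ be its maximum progeny. Since $v_{j-1}$ is influential in $G'$, we have $z_{j-1}<0.9q\le z_j$. Thus $q<p^*$, and $j<m$. We claim that
$$q\le2z_{j+1}-z_j.\tag{4}$$

We may assume $q>z_j$. Let $k$ have progeny $q$ in $G'$. Since $w_{v_j}=z_j<q$, agent $v_j$ reaches $k$ in $G'$. She does not reach $v_{j+1}$ in $G'$, since otherwise all of $P_{v_m}$ would still reach $v_m$, giving $q=p^*$. So her path to $k$ avoids $v_{j+1}$.

In $G^{-v_{j+1}}$, agent $k$ is therefore reached by all of $P_{v_j}$, and by all her followers from $G'$ that lie outside $P_{v_{j+1}}$. Her progeny there is at least $q-(z_{j+1}-z_j)$. It is at most $z_{j+1}$ because $v_{j+1}$ is influential. This proves (4).

If both $\delta_j$ and $\delta_{j+1}$ were below $1/30$, then (4) would give
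$$0.9q<0.9\cdot\tfrac{31}{29}z_j<\tfrac{29}{30}z_j<z_{j-1},$$
a contradiction. Hence, if $M$ of the numbers $\delta_j$ are at least $1/30$, at most $1+2M$ of $v_1,\dots,v_m$ are marked.

Since $\ln(z_j/z_{j-1})\ge\delta_j+\delta_j^2/2$, we have $\sum_j\delta_j\le\ln2-M/1800$. As $(1-\varepsilon)/1800>\varepsilon$,
$$\sum_iy_i\le1+\frac\varepsilon9+(1-\varepsilon)\Bigl(\ln2-\frac M{1800}\Bigr)+\frac\varepsilon2+\varepsilon M\le1+\ln2-\varepsilon\Bigl(\ln2-\frac{11}{18}\Bigr)<\Lambda .$$
∎

### 4.3 The Two Conjectures on Forests

In a forest, an agent who is not a root has only one deviation. Once she is compensated for it, any further probability can be given to her without affecting IC. The next mechanism uses this freedom.

> **Remainder Mechanism** (for forests, defined by induction on the number of edges)
>
> 1. Each non-root $j$ receives a *reserve* $\rho_j=x_j(G^{-j})$.
> 2. Let $\beta$ be the largest progeny of a non-root, or $0$ if there is none. Let $D=\sum_j\rho_j(\beta-p_j)$. The first-ranked agent receives
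> $$x^*=\max\Bigl\{0,\ \frac{2p^*/3-\beta+D}{p^*-\beta}\Bigr\}.$$
> All other roots receive zero.
> 3. The remainder $1-x^*-\sum_j\rho_j$ is added to the highest-ranked non-root, if there is one.

**Theorem 5.** *On forests, the Remainder Mechanism is IC and has approximation ratio $2/3$. Since $2/3>28/43$, neither fair mechanisms nor root mechanisms are optimal on forests.*

*Proof.* Provided that the remainder is nonnegative, IC is immediate. The expected progeny is $\beta+x^*(p^*-\beta)-D\ge2p^*/3$.

Normalize $p^*=1$. Define the continuous nonincreasing function
$$f(u)=\begin{cases}\dfrac{2-3u}{3-3u},&0\le u\le1/2,\\[2mm] \min\{1/3,\ (2-5u/2)^+\},&1/2\le u\le1 .\end{cases}$$
We prove by induction on the number of edges that
$$\text{(a) }\ \sum_j\rho_j\le1\ \text{ and }\ \sum_j\rho_j(1-p_j)\le\frac13,\qquad\qquad\text{(b) }\ x^*\le f(\beta).$$
Statement (a) makes the remainder nonnegative. This is clear if $x^*=0$. Otherwise, the remainder multiplied by $1-\beta$ equals $1/3-\sum_j\rho_j(1-p_j)$.

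If no reserve is positive, both statements are immediate. Otherwise, the agents with positive reserve are influential and lie on a path. Denote their progenies by $1/2\le z_0<\dots<z_m\le\beta$ and their reserves by $\rho_0,\dots,\rho_m$.

When the lowest of them hides her edge, the largest progeny of a non-root is at least $\beta-z_0$. When agent $j\ge1$ in this list hides hers, it is at least $z_{j-1}$. The induction hypothesis gives
$$\rho_0\le f(\beta/z_0-1),\qquad\rho_j\le f(z_{j-1}/z_j)\le1/3\quad(j\ge1).$$
Positivity forces $z_j>\frac54z_{j-1}$. Thus $m\le3$ and $z_j\ge a_j:=\frac12(5/4)^j$. Moreover, $\rho_j\le2(z_j-a_j)/z_j$ for $j\ge1$. For any $y\ge z_m$, it follows that
$$\sum_{j\ge1}\rho_j(y-z_j)\le R(y):=\sum_{j=1}^3\frac{\bigl((y-a_j)^+\bigr)^2}{2a_j}.$$
The function $R$ is convex, with $R(4/5)<0.025$ and $R(1)<0.144$.

**Proof of (a).** For $m=0$, use $\rho_0\le2/3$ and $z_0\ge1/2$. For $m\ge1$, let $u=z_m/z_0-1>1/4$, so that $\rho_0\le f(u)$.

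- If $u\ge1/2$, then $\sum_j\rho_j(1-z_j)\le1/6+R(1)<1/3$.
- If $u<1/2$, then $m=1$, $\rho_1\le\frac25(4u-1)$ and $1-z_1\le3/8$. Hence
$$\sum_j\rho_j(1-z_j)\le\frac13-\frac u{6(1-u)}+\frac{3(4u-1)}{20}\le\frac13 .$$
The last inequality is equivalent to $36u^2-35u+9\ge0$, which holds because the discriminant is negative.

The reserves sum to at most $2/3+1/3$ if $m\le1$. If $m\ge2$, then $u>1/2$ and $\rho_0\le1/3$, which settles $m=2$. If $m=3$, each ratio $z_{j-1}/z_j$ exceeds $25/32$, so $\rho_1,\rho_2,\rho_3<3/64$.

**Proof of (b).** For $z\in[1/2,\beta]$ we have $(\beta-z)/(1-z)\le2\beta-1$. By (a), $D\le(2\beta-1)/3$, and so $x^*\le1/3$. This proves (b) for $\beta\le2/3$.

Now let $\beta>2/3$. We use the bound $uf(u)/(1+u)\le2/15$ on $[0,1]$. On $[0,1/2]$ it is equivalent to $13u^2-10u+2\ge0$, which always holds. On $[1/2,1]$ the left side is largest at $u=2/3$, where equality holds. Taking $u=\beta/z_0-1$ gives $\rho_0(\beta-z_0)\le2\beta/15$. It therefore suffices to show
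$$\frac23-\frac{13}{15}\beta+R(\beta)\le(1-\beta)f(\beta).\tag{5}$$

On $[4/5,1]$, the left side is convex and negative at both endpoints, so (5) holds. On $[2/3,4/5]$, we have $R(\beta)\le\frac45(\beta-\frac58)^2+0.001$. The right side of (5) then exceeds the left by at least
$$\frac{17}{10}\beta^2-\frac{79}{30}\beta+\frac{49}{48}-0.001 .$$
This is positive, because the minimum of the first three terms is $0.00106\ldots$ ∎

## 5 Conclusion

For selecting one agent when out-edges can only be hidden, we have shown that the optimal IC approximation ratio lies in $[3/5,\,7/9]$ on DAGs and in $[2/3,\,7/9]$ on forests. The optimal ratio of fair IC mechanisms on DAGs is strictly above $1/(1+\ln2)$ and at most $28/43$. The same holds for root mechanisms.

We have not determined any of these optima exactly. It also remains open whether fair mechanisms or root mechanisms are optimal on general DAGs. By Theorem 3, an IC mechanism with ratio above $28/43$ on all DAGs would answer both questions in the negative.
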